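\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{asum}{Assumption}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\epf}{\hfill$\blacksquare$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Price of an Unknown Storage Matrix in Sampled-Data Rejection of Port-Hamiltonian Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds from both sides what is lost by not knowing the storage matrix of a port-Hamiltonian (PH) disturbance generator. A linear PH plant with $m$ inputs is controlled from sampled data. The generator is dissipative and uncoupled, with constant matrices and bounded initial energy, and the cost is the sum of the squared samples of the passive output. The largest possible ratio between the minimax costs with unknown and with known storage is shown to lie between $m+1$ and $m+1+\ln(2m+2)$, and between $2$ and $e$ for one input. The upper bound holds for generators of every order, with a controller that knows only the plant and the known-storage cost. If the interconnection matrix of the generator may depend on the plant state, the ratio is unbounded, already for one input and three generator states. Finally, for globally stabilized nonlinear plants with constant matched coupling, a continuous-time compensator achieves global regulation with bounded adaptation gain. It handles constant generators of unknown order that produce energy only while acting on the plant, at the expense of unbounded memory and the use of past values of the state derivative.
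\end{abstract}

\section{Introduction}\label{s1}
A disturbance generated by a vibrating structure or an electrical network can be cancelled once its dynamics are known. Its masses, stiffnesses and number of modes, however, are rarely known, and the controller has to learn while the disturbance acts. A generator with $n'$ states has $n'(n'+1)/2$ storage parameters. One may therefore expect the error accumulated during learning to grow with $n'$.

The port-Hamiltonian (PH) framework makes this question precise, because it measures the disturbance by its stored energy. With a known storage matrix, passivity bounds the accumulated error in terms of that energy, whatever the order of the generator. The question is how much of this bound survives when the storage matrix is unknown.

Asymptotic rejection of sinusoids with unknown frequencies has been achieved for linear plants~\cite{marino}, nonlinear plants~\cite{he,harandi2} and PH plants~\cite{ferguson}. These designs fix the order of the internal model in advance. In online learning, least squares has been analyzed for marginally stable systems~\cite{ghai,pai}, and prediction bounds free of the hidden dimension are known for restricted classes of spectra~\cite{usp,usp2}. Those works allow persistent inputs or noise, and their bounds grow with the horizon.

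The closest work is that of Harandi et al.~\cite{source}, who consider a PH generator coupled to a PH plant with $m$ inputs. Their Theorem~2 allows an unknown storage matrix but requires $n'\le m$. Their Theorem~3 replaces this restriction by conditions that include $G_\omega^\top\Omega_m(\hat\omega)=0$, where $G_\omega$ is the output matrix of the generator and $\Omega_m(\hat\omega)$ maps the entries of a symmetric matrix $S$ to $S\hat\omega$. That map is onto whenever $\hat\omega\ne0$, so the condition forces $G_\omega=0$ when all entries are unknown. The case $n'>m$ with a fully unknown storage matrix is thus not covered.

In this paper, we ask how far an energy bound can be extended beyond $n'\le m$. Continuous measurement with unlimited gain can make the error arbitrarily small, so a lower bound needs some limit on the controller. We impose only a sampling period, and allow arbitrary gain, memory and nonlinearity. The contributions are the following.
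\begin{itemize}
\item For linear plants and uncoupled, constant, dissipative generators, an unknown storage matrix multiplies the minimax sampled cost by at most $m+1+\ln(2m+2)$, and by at most $e$ if $m=1$. Neither the order of the generator nor the horizon enters.
\item In the same class, no factor below $m+1$ is possible, even for $n'=2m$ and arbitrarily small relative uncertainty. The factor is therefore asymptotic to $m$.
\item For state-dependent generators, which the model of~\cite{source} admits, no finite factor is possible, even for $m=1$ and $n'=3$.
\item For nonlinear plants, constant generators and constant matched coupling, the restriction $n'\le m$ is removed by a continuous-time compensator that stores the past of $x$ and $\dot x$.
\end{itemize}

\textbf{Notation}. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We write $|v|_L^2=v^\top Lv$ and $\sym A=(A+A^\top)/2$. The pseudoinverse of $A$ is $A^+$, a star denotes a Hilbert space adjoint, and $\mathbf e_j$ is the $j$th coordinate vector. The number $\mu_m>1$ is defined by
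\[
\mu_m-\ln\mu_m=m+1 .
\]
Since $\mu-\ln\mu\ge\mu/2$, we have $\mu_m\le2m+2$, and hence $\mu_m\le m+1+\ln(2m+2)$.

\section{Main Results}\label{s2}
We first compute the minimax cost for a known storage matrix. It is then compared with the cost for an unknown one, for constant and for state-dependent generators. The last subsection treats coupled nonlinear systems.

\subsection{Problem formulation}
The model of~\cite{source} is
\begin{equation}\label{dyn}
\begin{aligned}
\dot x&=F_1(x)\nabla H_1(x)+J(x)L\omega+G(x)(u-d), & y&=G^\top(x)\nabla H_1(x),\\
\dot\omega&=F_2(x)L\omega-J^\top(x)\nabla H_1(x), & d&=G_\omega^\top L\omega .
\end{aligned}
\end{equation}
Here $x\in\mathbb R^n$, $\omega\in\mathbb R^{n'}$ and $u,d,y\in\mathbb R^m$. The matrix $G$ has full column rank, $R_i=-\sym F_i$, and $R_1\succeq0$. The generator stores the energy $\frac12|\omega|_L^2$, where $L=L^\top\succ0$ is its storage matrix.

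A \emph{sampled controller} with period $h>0$ selects a square-integrable input on each interval $[kh,(k+1)h)$ as an arbitrary function of $x(0),x(h),\dots,x(kh)$. Fix $h$, $x(0)$ and all data in (\ref{dyn}) other than $L$. For a set $\mathcal L$ of storage matrices, define
\begin{equation}\label{cost}
V(\mathcal L)=\inf_{\text{controllers}}\ \sup_{L\in\mathcal L,\ |\omega(0)|_L\le1}\ \sum_{k\ge1}|y(kh)|^2,
\qquad
V_0(\mathcal L)=\sup_{L\in\mathcal L}V(\{L\}).
\end{equation}
Thus $V_0$ is the minimax cost when the controller is told $L$, and $V$ is the minimax cost when it is told only $\mathcal L$.

\begin{asum}\label{as1}
The matrices $F_1$, $G$ and $F_2$ are constant, $H_1=\frac12|x|_Q^2$ with $Q\succ0$, $J=0$, and $R_2\succeq0$.\hfill$\square$
\end{asum}

The \emph{price} $\Pi_m$ is the supremum of $V/V_0$ over all problems with $m$ inputs that satisfy Assumption~\ref{as1} and $0<V_0<\infty$. In particular, $n$, $n'$, $h$ and $\mathcal L$ are arbitrary.

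\subsection{Known disturbance storage matrix}
Under Assumption~\ref{as1}, put $A_p=F_1Q$, $A=L^{1/2}F_2L^{1/2}$ and $z=L^{1/2}\omega(0)$. The disturbance on $[kh,(k+1)h)$ contributes $-w_k$ to $y((k+1)h)$, where
\begin{equation}\label{w}
w_k=CT^kz,\qquad T=e^{hA},\qquad
C=G^\top Q\int_0^he^{(h-\tau)A_p}GG_\omega^\top L^{1/2}e^{\tau A}\,d\tau .
\end{equation}
Note that $\|T\|\le1$ and $|z|\le1$.

Any prediction $\hat w_k$ based on $w_0,\dots,w_{k-1}$ defines a controller. Let $\bar x_k=e^{khA_p}x(0)$. The difference $x(kh)-\bar x_k$ lies in the reachable subspace of $(A_p,G)$, which is $A_p$-invariant and contains the range of $G$. Hence some input would, in the absence of $d$, steer $x(kh)$ in one period to
\[
\bar x_{k+1}+G(G^\top QG)^{-1}(\hat w_k-G^\top Q\bar x_{k+1}).
\]
Apply the input of least norm with this property. Then
\begin{equation}\label{red}
y((k+1)h)=\hat w_k-w_k ,
\end{equation}
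so the next sample reveals $w_k$. If $\hat w_k$ is bounded, so are $x$ and $u$.

The following baseline is the standard energy argument for gradient estimators; compare~\cite{hassibi}.

\begin{lem}\label{lm1}
Under Assumption~\ref{as1}, $V(\{L\})=\|C\|^2$.\hfill$\square$
\end{lem}

\pf
For every controller, $y(h)=a-Cz$ with $a$ independent of $z$. Comparing $z$ and $-z$ gives $V\ge\|C\|^2$. Conversely, for $C\neq0$, take $\hat w_k=C\hat z_k$ with $\hat z_0=0$ and
\[
\hat z_{k+1}=T\big(\hat z_k+\|C\|^{-2}C^\top(w_k-\hat w_k)\big).
\]
The error $\tilde z_k=\hat z_k-T^kz$ satisfies $|\tilde z_{k+1}|^2\le|\tilde z_k|^2-\|C\|^{-2}|C\tilde z_k|^2$. Summation and (\ref{red}) give $V\le\|C\|^2$. If $C=0$, take $\hat w_k=0$.\epf

\subsection{Unknown disturbance storage matrix}
We now construct a predictor that uses neither $C$ nor $T$. For a polynomial $P(q)=\sum_jP^{(j)}q^j$ whose coefficients have $m$ columns, write $P[w]=\sum_jP^{(j)}w_j$. The predictor stores a monic $m\times m$ polynomial $P_k$ of degree $k$, a $1\times m$ polynomial $b_k$ of degree less than $k$, and a number $\sigma_k$. It starts from $P_0=I$, $b_0=0$ and $\sigma_0=\lambda:=\mu_m/(\mu_m-1)$, and runs
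\begin{subequations}\label{alg}
\begin{align}
\hat w_k&=(q^kI-P_k)[w],\qquad \varepsilon_k=w_k-\hat w_k=P_k[w],\label{a1}\\
b_{k+1}&=b_k+\varepsilon_k^\top P_k,\qquad \sigma_{k+1}=\sigma_k+|\varepsilon_k|^2,\label{a2}\\
P_{k+1}&=q\Big(P_k-\frac{\varepsilon_k}{\sigma_{k+1}}\big(b_{k+1}-\varepsilon_k^\top q^k\big)\Big).\label{a3}
\end{align}
\end{subequations}
The coefficient of $q^k$ in $b_{k+1}$ is $\varepsilon_k^\top$, so $P_{k+1}$ is again monic. Consequently, $\hat w_k$ depends only on $w_0,\dots,w_{k-1}$.

\begin{lem}\label{lm2}
Let $w_k=CT^kz\in\mathbb R^m$, where $\|C\|\le1$, $\|T\|\le1$, $|z|\le1$, and the state space is any real Hilbert space.

\textbf{a)} The predictor (\ref{alg}) satisfies $\sum_{k\ge0}|\varepsilon_k|^2\le\mu_m$.

\textbf{b)} If $m=1$ and (\ref{a3}) is replaced by $P_{k+1}=q(P_k-\varepsilon_kb_k/e)$, then $\sum_{k\ge0}\varepsilon_k^2\le e$.\hfill$\square$
\end{lem}

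\pf
The idea is to view the stored polynomials in the state space of the generator, where each update is close to a rotation. Put $\langle P\rangle=\sum_jP^{(j)}CT^j$, so that $P[w]=\langle P\rangle z$ and $\langle qP\rangle=\langle P\rangle T$. Let $S_k=\sum_{j<k}|\varepsilon_j|^2$. By (\ref{a1}) and (\ref{a2}), $b_k[w]=S_k$. Therefore
\begin{equation}\label{bS}
|\langle b_k\rangle|\ge S_k .
\end{equation}

\textbf{a)} Consider the energy
\[
W_k=\|\langle P_k\rangle\|_F^2+|\langle b_k\rangle|^2/\sigma_k,\qquad W_0=\|C\|_F^2\le m .
\]
We claim that
\begin{equation}\label{step}
W_{k+1}\le W_k+|\varepsilon_k|^2/\sigma_{k+1}.
\end{equation}
Right multiplication by $T$ does not increase the Frobenius norm. The leading factor $q$ in (\ref{a3}) can thus be dropped, which settles the case $\varepsilon_k=0$. Otherwise let
\[
v=\varepsilon_k/|\varepsilon_k|,\qquad c=\sqrt{\sigma_k/\sigma_{k+1}},\qquad s=|\varepsilon_k|/\sqrt{\sigma_{k+1}},
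\]
so that $c^2+s^2=1$. Define the row vectors
\[
p=v^\top\langle P_k\rangle,\qquad \xi=\langle b_k\rangle/\sqrt{\sigma_k},\qquad f=v^\top CT^k ,
\]
and note that $|f|\le1$. The update leaves $(I-vv^\top)\langle P_k\rangle$ unchanged. It replaces $\xi$ and $p$ by
\[
\xi'=c\xi+sp,\qquad p'=p-s\xi'+s^2f=c\,(cp-s\xi)+s\,(sf).
\]
By the Cauchy--Schwarz inequality, $|p'|^2\le|cp-s\xi|^2+s^2$. Moreover, $|cp-s\xi|^2+|c\xi+sp|^2=|p|^2+|\xi|^2$. This proves (\ref{step}).

Since $|\varepsilon_k|^2/\sigma_{k+1}\le\ln(\sigma_{k+1}/\sigma_k)$ and $\sigma_k=\lambda+S_k$, relations (\ref{bS}) and (\ref{step}) yield
\[
g(S_k)\le m,\qquad g(S):=\frac{S^2}{\lambda+S}-\ln\Big(1+\frac S\lambda\Big).
\]
The function $g$ is convex, $g(0)=0$, and the choice of $\lambda$ gives $g(\mu_m)=\mu_m-1-\ln\mu_m=m$. Hence $g(S)>m$ for $S>\mu_m$, and $S_k\le\mu_m$ for all $k$.

\textbf{b)} Now let $W_k=|\langle P_k\rangle|^2+|\langle b_k\rangle|^2/e$, so that $W_0\le1$. The cross terms in the update cancel, leaving $W_{k+1}\le(1+\varepsilon_k^2/e)W_k$. With (\ref{bS}) and $|\varepsilon_k|\le|\langle P_k\rangle|$, this gives
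\[
\varepsilon_k^2+S_k^2/e\le W_k\le\exp(S_k/e).
\]
Thus $S_{k+1}\le g_1(S_k)$, where $g_1(S)=S+\exp(S/e)-S^2/e$. On $[0,e]$,
\[
g_1'(S)=1+\exp(S/e-1)-2S/e\ge1-S/e\ge0 ,
\]
and $g_1(e)=e$. By induction, $S_k\le e$ for all $k$.\epf

\begin{remark}\label{re1}
The recursion in \textbf{b)} is of Rudin--Shapiro type. Such recursions were used by Fournier~\cite{fournier} to build bounded functions with prescribed lacunary coefficients, and they define the $SU(2)$ nonlinear Fourier transform; see~\cite{ni}. Here they are driven by the prediction errors. The term $\varepsilon_k^\top q^k$ in (\ref{a3}) is what gives $m+O(\ln m)$, instead of the bound $em$ obtained channel by channel.

Lemma~\ref{lm2} does not rely on exact data. A perturbation of $(w_k)$ with $\ell_2$ norm at most $\eta$ is the output of a shift, with output map and initial state of norm at most $\sqrt\eta$. After appending this shift to $T$ and rescaling by $1+\eta$, the total error on the perturbed sequence is at most $\mu_m(1+\eta)^2$.\hfill$\square$
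\end{remark}

\begin{theorem}\label{th1}
For problems satisfying Assumption~\ref{as1}, the price obeys
\[
m+1\le\Pi_m\le\mu_m\le m+1+\ln(2m+2),\qquad 2\le\Pi_1\le e .
\]
The upper bounds are achieved by controllers that keep $x$ and $u$ bounded and use only the plant data, $h$ and $V_0$. For every $\eta>0$, there is a problem with $n'=2m$, $R_2=0$ and $\|L-I\|\le\eta$ for all $L\in\mathcal L$, in which $V\ge(m+1-\eta)V_0$.\hfill$\square$
\end{theorem}

\pf
By Lemma~\ref{lm1}, $\|C\|^2\le V_0$ for every $L\in\mathcal L$. The upper bounds follow by applying Lemma~\ref{lm2} to $w_k/\sqrt{V_0}$ and using (\ref{red}). The predictions are bounded because $w_k$ and the errors are.

For the lower bound, the generator will pass its energy through the $m$ channels in turn, each time with an unknown sign. Let $h=1$, $\nu=2\pi N$ with $N$ a positive integer, and
\begin{equation}\label{plant}
\dot x=-\nu x+u-d,\qquad y=x\in\mathbb R^m,\qquad x(0)=0 .
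\end{equation}
Identify $\mathbb R^{2m}$ with $\mathbb C^m$. Let $F_2$ be multiplication by $i\nu$, and let $G_\omega^\top$ take the real part. Given signs $\chi_1,\dots,\chi_m\in\{\pm1\}$, define a unitary matrix by $U\mathbf e_j=\chi_j\mathbf e_{j+1}$, where $\mathbf e_{m+1}=\mathbf e_1$. Write $U=e^{i\Lambda}$ with $\Lambda$ Hermitian and $\|\Lambda\|\le\pi$, and put $L=I+\Lambda/\nu$. As a real matrix, $L$ is symmetric and positive definite, and $\|L-I\|\le1/(2N)$. Let $\mathcal L$ consist of these $2^m$ matrices.

In (\ref{w}) we obtain $T=e^{i\nu L}=U$ and $Cz=\operatorname{Re}(Mz)$, where
\[
M=\nu^{-1}L^{1/2}(I+iL)^{-1}(U-e^{-\nu}I)
\]
commutes with $U$. Let $\underline s$ and $\overline s$ be the smallest and largest singular values of $M$ over $\mathcal L$. Both $\nu\underline s$ and $\nu\overline s$ tend to $1/\sqrt2$ as $N\to\infty$. By Lemma~\ref{lm1}, $0<V_0\le\overline s^{\,2}$.

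Draw $\chi_0,\dots,\chi_m$ independently and uniformly from $\{\pm1\}$, and take $z=\underline s\,\chi_0M^{-1}\mathbf e_1$. Then $|z|\le1$ and
\[
w_k=\underline s\,\chi_0\cdots\chi_k\,\mathbf e_{k+1},\qquad k=0,\dots,m .
\]
Fix any controller. By induction on $k$, we have $x(k+1)=a_k-w_k$, where $a_k$ depends only on $\chi_0,\dots,\chi_{k-1}$. Hence $\mathbb E|y(k+1)|^2\ge\underline s^2$ for $k=0,\dots,m$. It follows that $V/V_0\ge(m+1)\underline s^2/\overline s^{\,2}$, which tends to $m+1$.\epf

This generator oscillates much faster than the sampling rate, which is why a small uncertainty suffices. Aliasing is not the cause of the factor $m+1$. Appendix~\ref{app1} obtains the same factor with all frequencies below the Nyquist frequency, for $n'=4m$ and a set $\mathcal L$ that need not be small.

\subsection{State-dependent disturbance dynamics}
The proof of Lemma~\ref{lm2} uses that $T$ is the same at every step. The proof of Lemma~\ref{lm1} does not. The next result shows that this difference is essential.

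\begin{theorem}\label{th2}
Consider (\ref{dyn}) with $n=2$, $m=1$, $n'=3$, $h=1$ and
\[
H_1=\tfrac12|x|^2,\quad F_1=-I,\quad G=\mathbf e_1,\quad G_\omega=\mathbf e_1,\quad J=0,\quad x(0)=\mathbf e_2 .
\]
There is an absolute constant $c_0>0$ with the following property. For all positive integers $K$ and $N$, there is a smooth skew-symmetric $F_2(x)$ with $\|F_2(x)\|\le1$ such that
\[
V_0(\mathcal L)\le1,\qquad V(\mathcal L)\ge c_0K,\qquad
\mathcal L=\{\diag(1,1,\theta^2):1\le\theta\le1+1/N\}.
\]
The lower bound holds even if, at each sampling instant, the controller receives the entire past of $x$.\hfill$\square$
\end{theorem}

\pf
The modulation will expose the binary digits of $\theta$ one at a time, each at full amplitude. This device is borrowed from quantum phase estimation~\cite{kitaev}.

For every input, $x_2(t)=e^{-t}$. Given smooth functions $\alpha,\beta$ with disjoint compact supports in $(0,\infty)$ and values in $[-1,1]$, set
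\[
F_2(x)=\begin{bmatrix}0&\alpha&0\\-\alpha&0&\beta\\0&-\beta&0\end{bmatrix},
\]
with $\alpha,\beta$ evaluated at $-\ln x_2$, and $F_2=0$ for $x_2\le0$. This matrix is smooth and has norm at most one. In the coordinates $z(t)=L^{1/2}\omega(t)$,
\[
\dot z_1=\alpha z_2,\qquad \dot z_2=-\alpha z_1+\theta\beta z_3,\qquad \dot z_3=-\theta\beta z_2,\qquad d=z_1 .
\]
If $\theta$ is known, then $w_k=C_kz(k)$ and $z(k+1)=T_kz(k)$ with known matrices satisfying $\|C_k\|\le1$ and $\|T_k\|=1$. The estimator of Lemma~\ref{lm1}, with gain $1$ in place of $\|C\|^{-2}$, gives $V_0\le1$.

Fix a nonzero smooth function $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $|\psi'|\le1$. Put $\gamma=\int_0^1e^{\tau-1}\sin\psi(\tau)\,d\tau>0$. Choose integers $0<t_1<\dots<t_K$, spaced widely enough that there is an admissible $\beta$ which vanishes near each $[t_j,t_j+1]$ and satisfies
\[
\int_0^{t_j}\beta(t)\,dt=2\pi N2^{K-j},\qquad j=1,\dots,K .
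\]
Let $\alpha(t)=\sum_j\psi'(t-t_j)$. Take $z(0)=\mathbf e_2$ and
\[
\theta=1+\frac{r}{N2^K},\qquad r=\sum_{j=1}^Kr_j2^{j-1},
\]
where $r_1,\dots,r_K$ are independent uniform bits.

On $[t_j,t_j+1]$, the pair $(z_1,z_2)$ turns through the angle $\psi(t-t_j)$ and returns to its starting point. Outside these intervals, $z_1=0$ and $(z_2,z_3)$ turns at the rate $\theta\beta$. Hence $d$ vanishes outside these intervals, and
\[
d(t)=\cos(2\pi r/2^j)\,\sin\psi(t-t_j),\qquad t\in[t_j,t_j+1].
\]
The factor $\cos(2\pi r/2^j)$ depends only on $r_1,\dots,r_j$ and changes sign when $r_j$ is flipped. Its mean square is $1$ for $j=1$ and $1/2$ for $j\ge2$. For any controller, the trajectory $x$ on $[0,t_j]$, and hence the input on $[t_j,t_j+1)$, depends only on $r_1,\dots,r_{j-1}$. Therefore $\mathbb E\,y(t_j+1)^2\ge\gamma^2/2$ for each $j$. The claim follows with $c_0=\gamma^2/2$.\epf

One can take $t_K=O(N2^K)$. For fixed $N$, a single unknown entry of $L$ thus costs at least a multiple of the logarithm of the duration of the modulation.

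\subsection{Coupled disturbance dynamics}
For constant generators, an energy bound without a dimension restriction also holds for nonlinear plants with coupling. This last result is in continuous time, and no optimality is claimed for it.

\begin{asum}\label{as2}
The data in (\ref{dyn}) are smooth, $H_1\ge0$ is radially unbounded, and $x^*$ is globally asymptotically stable for $\dot x=F_1\nabla H_1$. Moreover, $J=GJ_n$, the matrices $F_2$ and $J_n$ are constant, and, with $D=G_\omega-J_n^\top$,
\[
v^\top R_2v\ge0\quad\text{whenever}\quad D^\top v=0 .
\]
\end{asum}

The last condition follows from $R_2\succeq0$, and also from the gain condition in~\cite[Theorem~1]{source}. It provides a matrix $E$ such that
\begin{equation}\label{E}
\sym(F_2-ED^\top)\preceq-\tfrac12DD^\top .
\end{equation}
Indeed, let $Y=I-DD^+$ and $E=\frac12D-(I+Y)R_2(D^+)^\top$. The left side of (\ref{E}) then equals $-YR_2Y-\frac12DD^\top$. If $R_2\succeq0$, one may simply take $E=D/2$.

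The plant reads $\dot x=F_1\nabla H_1+G(u-\delta)$ with $\delta=D^\top L\omega$. Past values of $\delta$ can be computed as $u-G^+(\dot x-F_1\nabla H_1)$. Let $\zeta=(\delta,y)$, extended by zero to negative times. Let $\phi(t)\in\mathcal H=L^2(\mathbb R_+;\mathbb R^{2m})$ be its history, $\phi(t)(\tau)=\zeta(t-\tau)$. The compensator is
\begin{equation}\label{ls}
u=\hat\Theta_t\phi(t)-y,\qquad
\hat\Theta_t=\Big(\int_0^t\delta\phi^*\,d\tau\Big)M_t^{-1},\qquad
M_t=I+\int_0^t\phi\phi^*\,d\tau .
\end{equation}
This is least squares on the entire history, and it uses no data of the generator. The signal $\delta$ enters only under integrals. With $\varepsilon=\delta-\hat\Theta_t\phi$, differentiation gives $(\frac{d}{dt}\hat\Theta_t)\phi=\kappa\varepsilon$, where $\kappa(t)=\phi^*M_t^{-1}\phi$ is the adaptation gain.

\begin{theorem}\label{th3}
Let Assumption~\ref{as2} hold, let $E$ satisfy (\ref{E}), and put
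\[
B=|\omega(0)|_L^2+\tr\big(E^\top LE+J_nLJ_n^\top\big).
\]
For every $n'$, every $L\succ0$ and every initial state, the closed loop (\ref{dyn}), (\ref{ls}) has a unique solution on $[0,\infty)$, and $x(t)\to x^*$. For all $t\ge0$,
\begin{gather}
H_1(x(t))+\int_0^t\Big(|\nabla H_1|_{R_1}^2+\tfrac12|y|^2\Big)d\tau\le H_1(x(0))+\tfrac12B,\label{en}\\
\|\hat\Theta_t\|_F^2\le B,\qquad \kappa(t)\le2B+2H_1(x(0)).\label{gain}
\end{gather}
These bounds hold even if $\delta$ is unbounded.\hfill$\square$
\end{theorem}

\pf
On bounded time intervals, $\hat\Theta_t\phi(t)$ is a causal functional of $(x,\omega)$ that is Lipschitz on bounded sets in the supremum norm. Picard iteration gives a unique solution, which continues as long as $(x,\omega)$ stays bounded.

We compare (\ref{ls}) with an observer that knows the generator. Let $A_o=(F_2-ED^\top)L$. By (\ref{E}), solutions of $\dot v=A_ov$ satisfy $\frac d{dt}|v|_L^2\le-|D^\top Lv|^2$, so
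\begin{equation}\label{obs}
\int_0^\infty|D^\top Le^{\tau A_o}v|^2\,d\tau\le|v|_L^2\qquad\text{for all }v .
\end{equation}
Since $\dot\omega=A_o\omega+E\delta-J_n^\top y$, we have
\[
\delta(t)=\Theta_o\phi(t)+D^\top Le^{tA_o}\omega(0),
\]
where $\Theta_o:\mathcal H\to\mathbb R^m$ has the kernel $D^\top Le^{\tau A_o}[E,\,-J_n^\top]$. The operator $\hat\Theta_t$ attains
\[
\mathcal J(t)=\min_\Theta\Big\{\|\Theta\|_F^2+\int_0^t|\delta-\Theta\phi|^2d\tau\Big\}
=\int_0^t|\delta|^2d\tau-\tr\big(\hat\Theta_tM_t\hat\Theta_t^*\big).
\]
Taking $\Theta=\Theta_o$ and applying (\ref{obs}) to $\omega(0)$ and to the columns of $E$ and $J_n^\top$ gives $\mathcal J\le B$. Differentiating the last expression gives $\dot{\mathcal J}=|\varepsilon|^2$. Hence
\[
\|\hat\Theta_t\|_F^2\le\mathcal J(t)=\int_0^t|\varepsilon|^2d\tau\le B .
\]

The plant obeys $\dot x=F_1\nabla H_1-G(y+\varepsilon)$. Therefore $\dot H_1\le-|\nabla H_1|_{R_1}^2-\frac12|y|^2+\frac12|\varepsilon|^2$, which proves (\ref{en}). Thus $x$ stays in a compact sublevel set of $H_1$. Since $\omega$ solves a linear equation with bounded input, the solution exists for all time.

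Let $\Phi_\tau$ be the flow of the unperturbed plant. As $y+\varepsilon\in L^2$, Gronwall's inequality gives $x(t+\tau)-\Phi_\tau(x(t))\to0$ as $t\to\infty$, for each fixed $\tau$. Also, $\Phi_\tau\to x^*$ uniformly on the sublevel set as $\tau\to\infty$. Hence $x(t)\to x^*$.

Finally, Appendix~\ref{app2} shows that $\kappa(t)\le\mathcal J(t)+\int_0^t|y|^2d\tau$. Together with (\ref{en}), this completes (\ref{gain}).\epf

\textbf{Discussion:} For constant uncoupled generators, the price is governed by the number of inputs and not by the number of unknown parameters. Generators of order $2m$ already attain it up to an additive logarithm. The exact value of $\Pi_m$ remains open, as does the sampled-data price for $J\ne0$. The cost (\ref{cost}) ignores the behavior between samples, and the memory of (\ref{alg}) grows with time. Theorem~\ref{th2} excludes a uniform cost bound, not asymptotic convergence, and the derivatives of its $F_2$ with respect to $x$ grow with $K$.

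\begin{remark}\label{re2}
For constant $F_2$ and $J_n$, Theorem~\ref{th3} combines the energy-producing generators of~\cite[Theorem~1]{source} with the unknown storage of~\cite[Theorem~2]{source}, and drops the condition $n'\le m$. Unlike~\cite{marino,he,harandi2,ferguson}, it needs no bound on the number of modes and allows coupling. In return, the controllers in those works are finite-dimensional, and that of~\cite{harandi2} avoids $\dot x$ and tolerates parameter drift. Comparing least squares with a fixed observer is a familiar step~\cite{ghai,pai}. The additional point here is that the PH structure bounds the comparison cost and the adaptation gain without any stability margin for that observer.\hfill$\square$
\end{remark}

\appendices
\section{A Lower Bound Without Aliasing}\label{app1}
Fix $\varphi\in(0,\pi/2)$ and a small $\eta>0$. In the proof of Theorem~\ref{th1}, replace $\chi_m$ by $\chi_me^{i\varphi}$ in the definition of $U$. Then $U^m=\pm e^{i\varphi}I$, so $U$ has no real eigenvalue. As a real matrix, $U=e^{A_1}$ with $A_1$ skew-symmetric and invertible, and $\|A_1\|<\pi$. Let $C_1$ take the real part, and put $Z=C_1A_1^{-1}C_1^\top$. Define
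\[
A=\diag\left(A_1,\ \eta^2\begin{bmatrix}-Z&I\\-I&0\end{bmatrix}^{-1}\right),\qquad C_0=[\,C_1,\ \eta I,\ 0\,].
\]
Then $A$ is skew-symmetric, $\|A\|<\pi$, $\|C_0\|^2=1+\eta^2$ and $C_0A^{-1}C_0^\top=0$.

The columns of $C_0^\top$ are independent and isotropic for the symplectic form $A^{-1}$, so they extend to a symplectic basis. Let $F_2$ be the standard symplectic matrix of order $4m$, and $G_\omega=[I_m,0]^\top$. Neither depends on the signs. The basis gives an invertible $S$ with $SF_2S^\top=A$ and $SG_\omega=C_0^\top$. With $L=S^\top S$ and $z=S\omega$, the generator becomes $\dot z=Az$, $d=C_0z$, and $|z|=|\omega|_L$.

For the plant (\ref{plant}) with $h=1$,
\[
w_k=C_0e^{kA}Mz(0),\qquad M=(\nu I+A)^{-1}(e^A-e^{-\nu}I).
\]
The extreme singular values of $M$ over all signs satisfy $\underline s/\overline s\to1$ as $\nu\to\infty$. Take $z(0)=\underline s\,\chi_0M^{-1}(\mathbf e_1,0)$. Then $w_0,\dots,w_m$ are as in Theorem~\ref{th1}, except for a factor $\cos\varphi$ in $w_m$. The same averaging gives
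\[
\frac V{V_0}\ge\frac{(m+\cos^2\varphi)\,\underline s^2}{(1+\eta^2)\,\overline s^{\,2}},
\]
which can be made arbitrarily close to $m+1$.

\section{The Adaptation Gain}\label{app2}
The following identity is a continuous-time counterpart of the shift relations behind fast least-squares filters~\cite{cioffi}. Let $X_t:\mathcal H\to L^2(\mathbb R_+)$ be the Hilbert--Schmidt operator with kernel $(a,\tau)\mapsto\zeta(t-a-\tau)^\top$. Write $\phi_i$ for the $i$th component of $\phi$. Since the kernel depends only on $a+\tau$,
\[
X_t^*X_t=\int_0^t\phi\phi^*\,d\tau,\qquad X_tX_t^*=\sum_{i=1}^{2m}\int_0^t\phi_i\phi_i^*\,d\tau .
\]
Both operators are continuously differentiable in trace norm, because $t\mapsto\phi(t)$ is continuous in $\mathcal H$. They have the same nonzero eigenvalues, so $\det(I+X_t^*X_t)=\det(I+X_tX_t^*)$. Taking logarithmic derivatives gives
\[
\kappa(t)=\sum_{i=1}^{2m}\phi_i(t)^*(I+X_tX_t^*)^{-1}\phi_i(t)
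=\sum_{i=1}^{2m}\min_{\vartheta\in\mathcal H}\big\{\|\vartheta\|^2+\|\phi_i(t)-X_t\vartheta\|^2\big\}.
\]
Here $\|\phi_i(t)-X_t\vartheta\|^2=\int_0^t(\zeta_i-\vartheta^*\phi)^2d\tau$. The first $m$ minima therefore add up to $\mathcal J(t)$. Taking $\vartheta=0$ bounds the sum of the other $m$ by $\int_0^t|y|^2d\tau$.

\begin{thebibliography}{99}
\bibitem{source} M. R. J. Harandi et al., ``Matched disturbance rejection for port-Hamiltonian systems with coupled dynamics,'' arXiv:2608.11490, 2026.
\bibitem{marino} R. Marino and G. L. Santosuosso, ``Global exponential regulation of discrete time linear systems with unknown neutrally stable exosystems,'' \emph{Systems \& Control Letters}, vol.~60, pp.~561--569, 2011.
\bibitem{he} C. He and J. Huang, ``A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances,'' arXiv:2601.09471, 2026.
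\bibitem{harandi2} M. R. J. Harandi, ``Adaptive rejection of multisinusoidal disturbances with time-varying amplitudes and frequencies in a class of nonlinear systems,'' arXiv:2612.45177.
\bibitem{ferguson} J. Ferguson, D. Wu, and R. Ortega, ``On matched disturbance suppression for port-Hamiltonian systems,'' \emph{IEEE Control Systems Letters}, vol.~4, no.~4, pp.~892--897, 2020.
\bibitem{ghai} U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, ``No-regret prediction in marginally stable systems,'' arXiv:2002.02064, 2020.
\bibitem{pai} C.-F. Pai and Y. Zheng, ``Online nonstochastic prediction: Logarithmic regret via predictive online least squares,'' arXiv:2605.04364, 2026.
\bibitem{usp} A. Marsden and E. Hazan, ``Universal sequence preconditioning,'' arXiv:2502.06545, 2025.
\bibitem{usp2} A. Marsden and E. Hazan, ``The power of second order methods for sequence preconditioning,'' arXiv:2605.08390, 2026.
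\bibitem{hassibi} B. Hassibi, A. H. Sayed, and T. Kailath, ``$H^\infty$ optimality of the LMS algorithm,'' \emph{IEEE Transactions on Signal Processing}, vol.~44, no.~2, 1996.
\bibitem{fournier} J. J. F. Fournier, ``An interpolation problem for coefficients of $H^\infty$ functions,'' \emph{Proceedings of the American Mathematical Society}, vol.~42, 1974.
\bibitem{ni} H. Ni and L. Ying, ``Fast phase factor finding for quantum signal processing,'' arXiv:2410.06409, 2024.
\bibitem{kitaev} A. Yu. Kitaev, ``Quantum measurements and the Abelian stabilizer problem,'' arXiv:quant-ph/9511026, 1995.
\bibitem{cioffi} J. M. Cioffi and T. Kailath, ``Fast, recursive-least-squares transversal filters for adaptive filtering,'' \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, vol.~32, no.~2, 1984.
\end{thebibliography}

\end{document}
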